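# Optimal Coreset Caching for Streaming $k$-Means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coreset caching, introduced by Zhang, Tangwongsan and Tirthapura, speeds up queries in streaming $k$-means and in other merge-and-reduce algorithms. It trades off memory, update time, query time and the *level* of a coreset, which governs accuracy. We determine this trade-off for all parameter values. The level is matched exactly, and the other three resources up to absolute constant factors. For a fixed level $\ell$, a stream of $N$ buckets and memory for $s$ buckets, the optimal time per bucket is $\Theta(\lambda_\ell(N)+N/s^\ell)$, where the functions $\lambda_\ell$ form an inverse Ackermann hierarchy. If the accuracy of a merge may vary, constant overhead is possible in polylogarithmic memory. We also bound how often the centers must be recomputed. For $n$ points of aspect ratio $\Delta$, any batch algorithm's approximation ratio can be kept within a factor $1+\varepsilon$ at all times using $O(k\log(n\Delta)/\varepsilon)$ calls to it. For deterministic algorithms and polynomial $\Delta$, this is optimal.

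## 1 Introduction

In $k$-means clustering, we seek $k$ centers that minimize the total squared distance from the input points to their nearest centers. In the streaming version, the points arrive one at a time and cannot all be stored. The current centers may be requested at any moment.

The standard approach cuts the stream into buckets and repeatedly merges them into small summaries called coresets [1], [2]. Each merge adds error. The accuracy of a coreset therefore depends on its level, the largest number of merges that any point has passed through. A query has two costs: assembling a coreset of the whole stream, and running a batch clustering algorithm on it.

Zhang, Tangwongsan and Tirthapura [3] addressed both costs. Their algorithms CC and RCC cache coresets of prefixes of the stream. RCC is stated to reach constant level with memory $O(N^{1/8})$ and an $O(\log\log N)$ time overhead, where $N$ is the number of buckets. Their algorithm OnlineCC calls the batch algorithm only when the clustering cost has risen noticeably.

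That work leaves two questions. It has no lower bounds, so it does not say how far low level, small memory and fast queries conflict. It also does not bound the number of batch calls made by OnlineCC. This paper takes up both.

### 1.1 Our Contributions

**The complete trade-off (Theorem 1).** We characterize the achievable combinations of level $\ell$, memory $s$, update cost $u$ and query cost $q$. The upper bounds hold in every step, and the lower bounds hold even for average costs.

The characterization consists of two independent conditions, one on memory and one on time. Thus the levels used to save memory can be used again to save time. For fixed $\ell$, the least total cost per bucket is
$$\Theta\left(\lambda_\ell(N)+N/s^\ell\right).$$
Up to constant factors, $\lambda_1=\log$, $\lambda_2=\log\log$, $\lambda_3=\lambda_4=\log^*$, $\lambda_5=\lambda_6=\log^{**}$, and so on. In particular, constant level and constant cost are incompatible, even with unlimited memory. Table 1 gives examples.

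| Scheme | Level | Memory (buckets) | Update plus query cost |
|---|---|---|---|
| CC [3] | $2\log_r N$ | $O(r\log_r N)$ | $O(r)$, amortized |
| This paper, if $\log_rN\ge\alpha(N)$ | $\lceil\log_r N\rceil$ | $O(r\log_r N)$ | $O(1)$, worst case |
| RCC [3] | $O(\sqrt{\log N})$ | $O(2^{\sqrt{\log N}})$ | $O(\log\log N)$, amortized |
| This paper | $O(\sqrt{\log N})$ | $O(2^{\sqrt{\log N}})$ | $O(1)$, worst case |
| RCC [3] | $O(1)$ | $O(N^{1/8})$ | $O(\log\log N)$, amortized |
| This paper | $8$ | $O(N^{1/8})$ | $\Theta(\log^{***}N)$, worst case |

*Table 1. Cost per bucket, counted in coresets read, with a query after each bucket. Here $r$ is the merge degree of CC and $\alpha$ is an inverse Ackermann function.*

**Constant overhead with graded accuracy (Theorem 2).** Theorem 1 concerns buckets of one fixed size, as in [3]. Suppose instead that each merge may choose its accuracy, at polynomial cost. Then a coreset of the offline size, up to a constant factor, can be kept at all times. The worst-case time overhead is constant, and the memory bound is that of ordinary merge-and-reduce.

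**The number of recomputations (Theorems 3 and 4).** The fallback rule of OnlineCC, with centers held fixed between fallbacks, calls the batch algorithm $O(k\log(n\Delta)/\varepsilon)$ times on every stream. Every deterministic $(1+\varepsilon)$-approximation must change its answer $\Omega(k\log n/\varepsilon)$ times on some stream.

Theorems 1 and 2 apply to any problem with composable coresets. The lower bound of Theorem 1 is about caching schemes, not arbitrary streaming algorithms. Theorem 4 places no restriction on time or memory.

### 1.2 Related Work

Bentley and Saxe [1] introduced the logarithmic and binomial decompositions. Har-Peled and Mazumdar [2] applied merge-and-reduce to clustering, with accuracies that decrease with the level. Spreading merges over later steps goes back to Overmars and van Leeuwen [4]. We use all of these ideas. Binomial bounds like our memory bound also arise in checkpointing [5].

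Inverse Ackermann trade-offs are classical for range products and bounded-depth prefix circuits [6], [7], [8]. Our recursion adapts those constructions. Lemma 7 is the lower bound of Alon and Schieber [8]; see also [9]. We prove it in the form we need. The level-one curve in Theorem 1 is familiar from [1]. To our knowledge, the joint characterization is new: it includes streaming memory and per-step deadlines, and it separates update cost from query cost at every level.

For $k$-means itself, Cohen-Addad, Wang, Woodruff and Zhou [10] use sampling and compact encodings to obtain a number of words independent of $n$, with very small amortized update time; see also [11]. We do not improve those bounds.

Consistent clustering [12], [13], [14] bounds the total number of centers replaced, which is a stricter measure than the number of recomputations. The bounds of [13], [14] are $k\,\mathrm{polylog}(n\Delta)$ for constant $\varepsilon$. For recomputations we obtain the sharp dependence on $k$, $\log n$ and $\varepsilon$. The main step is a bound of $O(k\log(n\Delta))$ on the total online sensitivity. The bound of Cohen-Addad, Woodruff and Zhou [15] has a squared logarithm.

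**Roadmap:** Section 2 fixes notation. Section 3 defines caching schemes and states the trade-off. Section 4 gives the algorithms, and Section 5 proves the lower bounds.

## 2 Preliminaries and Notation

Logarithms are in base 2. Let $D(x,\Psi)$ be the Euclidean distance from $x\in\mathbb R^d$ to the set $\Psi$. For a weighted point set $P$, put
$$\phi_\Psi(P)=\sum_{x\in P}w(x)D^2(x,\Psi),\qquad \mathrm{OPT}(P)=\min_{|\Psi|\le k}\phi_\Psi(P).$$

**Streams:** The stream is $x_1,\dots,x_n$, with unit weights, and $P_t$ is the multiset of its first $t$ points. The aspect ratio $\Delta$ is the largest distance between stream points divided by the smallest nonzero one.

**Coresets:** A weighted set $C$ is an *$\eta$-coreset* of $P$ if $\phi_\Psi(C)\in(1\pm\eta)\phi_\Psi(P)$ whenever $|\Psi|\le k$. The next statement is immediate from the definition.

**Observation 1** ([2])**.** The union of $\eta$-coresets of disjoint multisets is an $\eta$-coreset of their union. When a coreset of a coreset is taken, the error factors multiply.

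**The Ackermann Hierarchy:** We use a product form that absorbs constants conveniently. Let $A_{-1}(x)=2$ and $A_0(x)=x$. For $\ell\ge1$, define
$$g_\ell(x)=x\,A_{\ell-2}(x),\qquad A_\ell(0)=2,\qquad A_\ell(j+1)=g_\ell(A_\ell(j)).$$
Thus $A_1(j)=2^{j+1}$ and $A_2(j)=2^{2^j}$, while $A_3(j)$ and $A_4(j)$ are towers of height $\Theta(j)$. Put
$$\lambda_\ell(N)=\min\{j\ge1:A_\ell(j)\ge N\},\qquad \alpha(N)=\min\{\ell\ge1:A_\ell(1)\ge N\}.$$

**Fact 1.** Let $\ell\ge1$.

(a) $A_\ell(j)$ is a power of two, at least doubles when $j$ increases by one, and is nondecreasing in $\ell$.

(b) $A_\ell(j+1)\le A_{\ell+2}(j)$ for $j\ge1$.

(c) If $\ell\ge3$ is odd, then $g_{\ell+1}(x)\le g_\ell(g_\ell(x))$ for $x\ge2$. Hence $A_{\ell+1}(j)\le A_\ell(2j)$ and $\lambda_\ell\le2\lambda_{\ell+1}$.

*Proof.* Part (a) follows by induction, using $2=A_{-1}(x)\le A_0(x)\le A_1(x)$ for $x\ge2$. For (b), we have $A_{\ell+2}(j)\ge A_\ell(A_{\ell+2}(j-1))\ge A_\ell(2^j)$.

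Part (c) follows from the inequality $A_{\ell-1}(x)\le A_{\ell-2}(A_{\ell-2}(x))$, which holds for $\ell=3$ by the formulas above. If it holds for $\ell$, then (c) gives $A_{\ell+1}(x)\le A_\ell(2x)\le A_\ell(A_\ell(x))$. This is the same inequality for $\ell+2$. ∎

## 3 Streaming Clustering and Caching Schemes

### 3.1 The Model

We use the driver of [3]. It groups the stream into *base buckets* of $m$ points and passes them to a data structure. On a query, it clusters the coresets returned by the structure together with the unfinished bucket.

A *caching scheme with horizon $N$* is such a structure, running in steps $t=1,\dots,N$. In step $t$ it receives base bucket $t$, does some merge work, and gives an answer.

- A *summary* is a base bucket or the output of a merge. Its *span* is the set of base buckets it represents. Base buckets have level 0.
- A *merge* takes $f$ stored summaries with disjoint spans and costs $f$ units. Its output spans their union, and its level is one more than their maximum level.
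- The work of a merge may be spread over several steps. Its inputs must remain stored from its start to its end. A discarded summary is lost.
- The *answer* in step $t$ is a list of stored summaries whose spans partition $(0,t]$.

The *level* of a scheme is the largest level in any answer. Its *memory* is the largest number of summaries stored at once. The *update cost* of a step is its merge work, and the *query cost* is the length of its answer.

With the construction used in [3], one unit of update cost is $O(dm)$ time per point. One unit of query cost adds $O(kdm)$ time to a run of $k$-means++. Merges that [3] performs during a query count here as update work. This does not affect the order of the total cost.

### 3.2 The Trade-off

For positive integers $N,\ell,s,u,q$, put
$$v=\min(u,q),\qquad c=u+q,\qquad B(s,\ell)=\binom{s+\ell-1}{\ell}.$$
For $K\ge1$, consider the conditions
$$N\le K\min(q,s)\,B(s,\ell)\tag{M}$$
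and
$$\lambda_\ell(N)\le\begin{cases}Kv\log(c/v)&\text{if }\ell\in\{1,2\},\\ \lambda_\ell(c)+Kv&\text{if }\ell\ge3\text{ is odd},\\ Kc&\text{if }\ell\ge4\text{ is even}.\end{cases}\tag{T}$$

**Theorem 1.**

(a) There is an absolute constant $K$ with the following property. If a scheme with horizon $N$ has level at most $\ell$, memory at most $s$, and average update and query costs at most $u$ and $q$, then (M) and (T) hold.

(b) If (M) and (T) hold, then there is a scheme with horizon $N$, level at most $\ell$ and memory $O(s)$, whose update and query costs are $O(u)$ and $O(q)$ in every step. The hidden constants depend only on $K$.

Part (b) is proved in Sections 4.1 and 4.2, and part (a) in Sections 5.1 and 5.2.

**Corollary 1.**

(i) Fix $\ell$. Memory $\Omega(N^{1/(\ell+1)})$ is necessary. If $s$ is at least a sufficiently large constant times this quantity, the least possible $u+q$ is $\Theta(\lambda_\ell(N)+N/s^\ell)$.

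(ii) If $\ell\ge\alpha(N)$ and $N=O(B(s,\ell))$, both costs can be $O(1)$ with memory $O(s)$. Conversely, constant costs require $\ell\ge\alpha(N)-O(1)$ and $N=O(B(s,\ell))$.

*Proof.* Every case of (T) implies $\lambda_\ell(N)=O(c)$, and (T) holds with $K=1$ when $u=q\ge\lambda_\ell(N)$. For fixed $\ell$ we have $B(s,\ell)=\Theta(s^\ell)$. Part (i) follows, where for the upper bound we apply Theorem 1(b) with $K=1$ and a constant fraction of $s$.

For (ii), $\ell\ge\alpha(N)$ gives $\lambda_\ell(N)=1$. Conversely, $\lambda_\ell(N)\le j$ gives $N\le A_{\ell+2j-2}(1)$ by Fact 1(b). ∎

## 4 Clustering Algorithms with Optimal Queries

We first meet the time bounds while ignoring memory. We then confine that scheme to the most recent buckets.

### 4.1 Algorithm Ladder: Caching with Deadlines

A *$b$-block* is an interval $((j-1)b,\,jb]$. Choose block sizes $b_1,\dots,b_h$, each a proper multiple of the previous one. For $t\le b_h$, define
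$$e_i(t)=\max\{0,\ b_i(\lfloor t/b_i\rfloor-1)\}.$$
Then $t-e_i(t)<2b_i$ and $0=e_h(t)\le\dots\le e_1(t)\le t$.

The answer in step $t$ is assembled from these intervals. The *tail* $(e_1(t),t]$ has fewer than $2b_1$ buckets. We either return them unmerged or merge them afresh in each step. So the tail costs $O(b_1)$ in whichever of the two costs we choose, and $O(1)$ in the other.

*Stage $i$*, for $i<h$, supplies the interval $(e_{i+1}(t),e_i(t)]$. Write $b=b_i$ and $b'=b_{i+1}$. For each multiple $y\ge0$ of $b'$, the stage runs a copy of an *inner scheme* on $(y,y+2b']$. Each $b$-block belongs to at most two copies.

> **Algorithm 1: Job $j$ of a stage.** The work is spread evenly over steps $jb+1,\dots,(j+1)b$.
> 1. (*Pre-merge*, optional.) Merge the $j$-th $b$-block into one summary.
> 2. Feed that summary to the copies containing the block. Without pre-merging, feed them its $b$ buckets.
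> 3. Take the answer of the copy that starts at $e_{i+1}((j+1)b)$. It is empty if that copy has received nothing.
> 4. (*Post-merge*, optional.) Merge this answer into one summary.

For $(j+1)b\le t<(j+2)b$, we have $e_i(t)=jb$, and $e_{i+1}(t)$ is constant because $b$ divides $b'$. So job $j$ produces exactly the interval required in these steps, and it finishes in time.

Suppose the inner scheme has level $\ell'$ and worst-case costs $u',q'$. The stage then has the following parameters.

| Stage type | Inner horizon | Level | Update cost | Query cost |
|---|---|---|---|---|
| pre-merge only | $2b'/b$ | $\ell'+1$ | $1+2u'/b$ | $q'$ |
| post-merge only | $2b'$ | $\ell'+1$ | $2u'+q'/b$ | $1$ |
| both | $2b'/b$ | $\ell'+2$ | $1+(2u'+q')/b$ | $1$ |

The *trivial scheme* returns all its inputs. It has level 0, update cost 0, and query cost at most its horizon.

**Lemma 1.** For all $\ell\ge0$ and $j\ge1$, there is a scheme of level at most $\ell$ and horizon $2A_\ell(j)$ whose worst-case costs sum to at most $36j$. It starts at most $t$ merges in its first $t$ steps.

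*Proof.* For $\ell=0$, use the trivial scheme. For $\ell=1$, take $b_i=2^i$ and $h=j+2$, with pre-merge stages over the trivial scheme and an unmerged tail. The costs sum to at most $5(j+1)+4$. At most $\sum_it/2^i\le t$ merges are started.

For $\ell\ge2$, take $z_1=2$, $z_{i+1}=g_\ell(z_i)$, $b_i=4z_i$ and $h=j+1$. Then $b_h=4A_\ell(j)$. Use both merges in each stage, and leave the tail unmerged.

Stage $i$ needs inner horizon $2A_{\ell-2}(z_i)$. By induction, there is an inner scheme of level at most $\ell-2$ with $u'+q'\le36z_i=9b_i$. The stage therefore has update cost at most 19 and query cost 1. With the tail, the total is at most $20j+16\le36j$.

By step $t$, stage $i$ has started at most $t/b_i$ jobs. Counting its inner copies, it has started at most $4t/b_i$ merges. These bounds sum to at most $8t/b_1=t$. ∎

**Lemma 2.** If (T) holds, there is a scheme of level at most $\ell$ and horizon $N$ with worst-case costs $O(u)$ and $O(q)$. It starts $O(t)$ merges in its first $t$ steps.

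*Proof.* It suffices to make either chosen cost $O(v)$ and the other $O(c)$. Let $M=\lceil c/v\rceil\ge2$ and $h=\lceil Kv\rceil+2$. In each ladder, we charge the tail to the larger cost.

*Level 1.* Take $b_i=M^i$, so that $b_h\ge N$ by (T). Use the trivial inner scheme. Pre-merge stages give update cost $O(h)$ and query cost $O(hM)$, with at most $2t/M$ merges by step $t$. Post-merge stages give the opposite costs, with $O(t)$ merges. Both constructions have horizon $M^h$, for arbitrary integers $M\ge2$ and $h\ge1$.

*Level 2.* Take $z_1=2$, $z_{i+1}=z_i^M$ and $b_i=Mz_i$. Again $b_h\ge N$ by (T). For stage $i$, use a level-one inner scheme with ratio $z_i$ and $2M$ block sizes. Its horizon is $z_i^{2M}\ge2b_{i+1}$. Its costs are $O(M)$ and $O(b_i)$, in either order.

With $u'=O(b_i)$ and $q'=O(M)$, a pre-merge stage has update cost $O(1)$ and query cost $O(M)$. With $u'=O(M)$ and $q'=O(b_i)$, a post-merge stage has update cost $O(M)$ and query cost 1. In both cases the stage starts $O(t/z_i)$ merges by step $t$. Summing over the stages gives the claim.

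*Odd levels $\ell\ge3$.* Use the stages from Lemma 1, but start at $z_1=c$. Since $c\ge A_\ell(\lambda_\ell(c)-1)$, condition (T) gives $z_h\ge A_\ell(\lambda_\ell(c)+h-2)\ge N$. Each stage adds $O(1)$ to both costs, and the tail costs $O(c)$. The merges are counted as in Lemma 1, with at most $t$ more for the tail.

*Even levels $\ell\ge4$.* Fact 1(c) gives $\lambda_{\ell-1}(N)\le2Kc$. So Lemma 1 provides a scheme of level at most $\ell-1$ with both costs $O(c)$. Merging its answer in each step makes the query cost 1. Alternatively, using it inside a single pre-merge stage with $b_1=c$ makes the update cost $O(1)$. Either way, $O(t)$ merges are started. ∎

### 4.2 Algorithm BC: The Binomial Cache

Fix a block size $b$, and let $e(t)=\max\{0,b(\lfloor t/b\rfloor-1)\}$. At each multiple of $b$, start a copy of the scheme from Lemma 2, and discard it after $2b$ steps. One of the at most two live copies answers for $(e(t),t]$. Together the copies store $O(b)$ summaries.

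The older interval $(0,e(t)]$ is kept in an *archive* and a *stack*. The stack has at most $s$ entries. Each entry has a label in $\{1,\dots,\ell-1\}$ that bounds its level.

> **Algorithm 2: Job $j$ of BC.** The work is spread evenly over steps $jb+1,\dots,(j+1)b$.
> 1. Merge the $j$-th $b$-block into a summary $X$.
> 2. If $\ell=1$, archive $X$. Otherwise, if the stack has fewer than $s$ entries, push $X$ with label 1.
> 3. If neither case applies, let $i$ be the top label. Pop all entries labelled $i$ and merge them with $X$. Archive the result if $i+1=\ell$, and otherwise push it with label $i+1$.
> 4. Merge all stack entries, if any, into a *cache* summary, leaving the stack intact.
> 5. At step $(j+1)b$, publish the archive and the new cache as the answer for $(0,jb]$.

**Lemma 3.** Let $Q=\dfrac{sN}{b\,\ell\,B(s,\ell)}$. Algorithm BC has level at most $\ell$ and memory $s+Q+O(b)$. Its worst-case update cost is $O(u+s/b)$ and its worst-case query cost is $O(q+Q)$.

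*Proof.* Stack entries have level at most $\ell-1$. So the cache and the archived summaries have level at most $\ell$. A job does at most $b+2s+1$ units of work.

It remains to bound the size of the archive. List the stack labels from bottom to top, and pad with zeros to length $s$. This gives a nonincreasing sequence over $\{0,\dots,\ell-1\}$. A job increments the first entry of the last constant run and sets all later entries to zero. This is the lexicographic successor among nonincreasing sequences.

There are $\binom{s+\ell-1}{\ell-1}=\ell B(s,\ell)/s$ such sequences. After that many jobs, one summary is archived and the stack is empty again. Hence the archive never has more than $Q$ entries. ∎

*Proof of Theorem 1(b).* Take $b=s$ in Lemma 3. By (M), we have $Q\le K\min(q,s)$. ∎

The memory overhead can also be made small. If $N\le B(s,\ell)$ and $0<\gamma<1$, then $b=\lceil\gamma s\rceil$ gives memory $(1+O(\gamma))s+O(1/\gamma)$ and adds $O(1/\gamma)$ to the costs.

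### 4.3 Algorithm GC: Caching with Graded Accuracy

So far, all merges have had the same accuracy. Merges over long spans are rare, so we can afford to make them much more accurate.

Fix $0<\varepsilon<1$ and a constant $a\ge1$. Assume the following for all $0<\eta\le\varepsilon$ and $z\ge1$: the offline construction turns at most $zm$ weighted points into an $\eta$-coreset of at most $m(\varepsilon/\eta)^a$ points, in time at most $T(z\varepsilon/\eta)^a$. Here $T\ge dm$. For a randomized construction, take $m$ and $T$ at failure probability $\delta/(2N)$ per call. The guarantees then hold with probability at least $1-\delta$.

Let $N\ge2$, $h=\lceil\log N\rceil$ and $\eta_i=\frac{\varepsilon}{16}\left(i^{-2}+h^{-1}\right)$. Stage $i$, for $1\le i\le h$, works at accuracy $\eta_i$. After each step $t=j2^i$ with $j\ge2$, it spreads two merges over the next $2^i$ steps.

1. It builds a *block summary* for $(t-2^{i+1},\,t-2^i]$ from two block summaries of stage $i-1$. For $i=1$, it uses two base buckets.
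2. It builds a *prefix summary* for $(0,\,t-2^i]$. The inputs are the last prefix summary finished by stage $i+1$ by step $t$, if any, and the stage-$i$ block summaries that follow it.

The answer is the last finished prefix summary of stage 1, together with all later points.

**Theorem 2.** Algorithm GC holds an $\varepsilon$-coreset of $O(m)$ points at all times. It takes $O(T/m)$ worst-case time per point and stores $O(m\log^{a+1}N)$ points.

*Proof.* The later input of the first merge comes from the stage-$(i-1)$ job launched at $t-2^{i-1}$, so it is ready by step $t$. The prefix used in the second merge ends at a multiple of $2^i$ that is at least $t-5\cdot2^i$, where a missing prefix ends at 0. So that merge uses at most four block summaries. Likewise, the answer contains at most five base buckets and the unfinished one. Its size is $O(m)$.

On its way to an answer, a point passes through at most one block merge and one prefix merge in each stage. Since $2\sum_i\eta_i\le\varepsilon/3$, Observation 1 bounds the distortion between $1-\varepsilon/3$ and $e^{\varepsilon/3}\le1+\varepsilon$.

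We have $\varepsilon/\eta_i\le16\min(i^2,h)$. Each stage keeps $O(1)$ summaries of size $O(mh^a)$, which gives the memory bound. A job of stage $i$ takes time $O(T\,i^{O(1)})$ and is spread over $2^im$ point arrivals. The time per point is therefore $O(T/m)\sum_ii^{O(1)}2^{-i}=O(T/m)$. ∎

For comparison, suppose coreset size grows as $\eta^{-2}$. To guarantee error $\varepsilon$, CC with $r=2$ passes $\Theta(m\log^2N)$ points to the batch algorithm. GC passes $O(m)$.

### 4.4 Algorithm LazyCC: Few Recomputations

We now turn to the second cost of a query. Let $0<\varepsilon\le1/4$, and let Solve be any batch algorithm for weighted $k$-means. Algorithm 3 combines the fallback rule of OnlineCC [3] with any structure that maintains an $\varepsilon$-coreset, such as GC.

> **Algorithm 3: LazyCC.** Start by inserting $x_1$ and setting $\Psi=\{x_1\}$ and $\phi_{now}=\phi_{prev}=0$. For each later point $x$:
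> 1. Insert $x$ into the coreset structure, and add $D^2(x,\Psi)$ to $\phi_{now}$.
> 2. If $\phi_{now}>(1+\varepsilon)\phi_{prev}$, *fall back*: take the current coreset $C$, set $\Psi\leftarrow\mathrm{Solve}(C)$, and set both $\phi_{now}$ and $\phi_{prev}$ to $\phi_\Psi(C)/(1-\varepsilon)$.
>
> A query returns a pointer to $\Psi$.

OnlineCC also moves a center toward each new point. We omit these moves. If a center is not the exact centroid of its cluster, moving it can invalidate $\phi_{now}$ as an upper bound on the cost.

The *online sensitivity* of $x_t$ is
$$\sigma_t=\sup\left\{\frac{D^2(x_t,\Psi)}{\phi_\Psi(P_t)}:\ 1\le|\Psi|\le k,\ D(x_t,\Psi)>0\right\}.$$
We bound it by charging each point to its neighbors. Scale the stream so that nonzero distances lie in $[1,\Delta]$. Sort $P_t$ by distance from $x_t$, breaking ties arbitrarily. Let $y(t,j)$ be the $j$-th item and $\delta(t,j)$ its distance from $x_t$. Call the pair $(t,j)$ *active* if
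$$\delta(t,j)>0\quad\text{and}\quad j\,\delta(t,j)^2\ge\mathrm{OPT}(P_t).$$
The *weight* of the pair is $1/j^2$.

**Lemma 4.** $\sigma_t\le5/t+5\sum_{j:\,(t,j)\text{ active}}j^{-2}$.

*Proof.* Fix $\Psi$ with $R=D(x_t,\Psi)>0$, and let $\sigma=R^2/\phi_\Psi(P_t)\le1$. Each point within $R/2$ of $x_t$ costs at least $R^2/4$. So there are at most $4/\sigma$ such points.

Let $j_0=\lfloor4/\sigma\rfloor+1\le5/\sigma$. For $j_0\le j\le t$, we have $\delta(t,j)>R/2$, and thus $j\,\delta(t,j)^2>\phi_\Psi(P_t)$. All these pairs are active. Finally, $\sum_{j\ge j_0}j^{-2}\ge1/j_0\ge\sigma/5$, while $\sum_{j>t}j^{-2}\le1/t$. ∎

**Lemma 5.** For $n\ge2$, $\sum_{t\le n}\sigma_t=O(k\log(n\Delta))$.

*Proof.* Group the active pairs by the power of two $F$ with $F\le j\,\delta(t,j)^2<2F$. There are $O(\log(n\Delta))$ groups. By Lemma 4, it suffices to show that each group has weight $O(k)$.

Fix a group, and let $t^*$ be the last time occurring in it. Let $\Psi^*$ be optimal for $P_{t^*}$. Since some pair at time $t^*$ is active, $\phi_{\Psi^*}(P_{t^*})<2F$. We use two counting facts, for any $r>0$.

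(i) For a fixed $t$, the pairs of the group with $\delta(t,j)\le r$ have total weight at most $2r^2/F$. This is because they all have $j\ge F/r^2$.

(ii) Suppose the points $x_t$, $t\in I$, have pairwise distances less than $r$, and each $t\in I$ has a pair in the group with $\delta(t,j)\ge r$. Then $|I|<2F/r^2$. Indeed, for the last $t\in I$, all these points precede $y(t,j)$ in the sorted order, so $|I|<j<2F/r^2$.

For a pair in the group, write $x=x_t$, $y=y(t,j)$ and $\delta=\delta(t,j)$. There are three cases.

*Case I: $D(x,\Psi^*)\ge\delta/8$.* By (i), these pairs have total weight at most $\sum_{t\le t^*}128D^2(x_t,\Psi^*)/F\le256$.

*Case II: $D(x,\Psi^*)<\delta/8\le D(y,\Psi^*)$.* Fix the stream item $y$ and the center $o\in\Psi^*$ nearest to $x$. Put $\rho=\|o-y\|$. Then
$$8\rho/9<\delta<8\rho/7,\qquad\|x-o\|<\rho/7,\qquad\rho<9D(y,\Psi^*).$$
By (ii) with $r=8\rho/9$, there are $O(F/\rho^2)$ pairs with this $o$ and $y$. Each has weight at most $\delta^4/F^2=O(\rho^4/F^2)$. Their total weight is thus $O(D^2(y,\Psi^*)/F)$. Summing over $y$ and $o$ gives $O(k)$.

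*Case III: both $x$ and $y$ are at distance less than $\delta/8$ from $\Psi^*$.* Build nested sets $Z_i$, $i\in\mathbb Z$, as follows. Let $Z_i=\Psi^*$ for all sufficiently small $i$. Let $Z_{i+1}$ be a maximal subset of $Z_i$ with pairwise distances greater than $2^{i+1}$. Every center lies within $2^{i+1}$ of $Z_i$.

Choose $i$ with $32\cdot2^i\le\delta<64\cdot2^i$. Then $x$ and $y$ lie within $10\cdot2^i$ of points $z$ and $z'$ of $Z_i$, respectively, and $0<\|z-z'\|<84\cdot2^i$. Charge the pair to $(i,z)$.

Put $r=32\cdot2^i$. By (ii), fewer than $2F/r^2$ times $t$ charge $(i,z)$. By (i), each contributes at most $8r^2/F$. So $(i,z)$ receives weight at most 16.

It remains to count the charged $(i,z)$. Points of $Z_{i+8}$ are more than $256\cdot2^i$ apart. If a charged $z$ lies in $Z_{i+8}$, then its partner $z'$ does not, and no two such $z$ share a partner. Hence at most $2(|Z_i|-|Z_{i+8}|)$ points are charged at scale $i$. These numbers sum to at most $16k$. ∎

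**Theorem 3.** LazyCC calls Solve $O(k\log(n\Delta)/\varepsilon)$ times, whichever centers Solve returns. If Solve is a $\beta$-approximation, then $\phi_\Psi(P_t)\le(1+5\varepsilon)\beta\,\mathrm{OPT}(P_t)$ after every point.

*Proof.* The inequality $\phi_\Psi(P_t)\le\phi_{now}$ holds after a fallback, by the coreset property. Line 1 preserves it. If the last fallback was at time $t'\le t$, then
$$\phi_{now}\le(1+\varepsilon)\phi_{prev}\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\,\beta\,\mathrm{OPT}(P_{t'})\le(1+5\varepsilon)\beta\,\mathrm{OPT}(P_t).$$
Before the first fallback, the cost is zero.

Now consider the points after one fallback, or after initialization, up to and including the point that triggers the next fallback. Let $V>(1+\varepsilon)\phi_{prev}$ be the triggering value of $\phi_{now}$. Each of these points satisfies $D^2(x_t,\Psi)\le\sigma_t\phi_\Psi(P_t)\le\sigma_tV$. Summing over them,
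$$\sum\sigma_t\ge\frac{V-\phi_{prev}}{V}>\frac{\varepsilon}{1+\varepsilon}.$$
Lemma 5 now bounds the number of fallbacks. ∎

With GC, the time per point outside fallbacks is $O(kd+T/m)$, and each fallback clusters $O(m)$ points.

## 5 Lower Bounds

Sections 5.1 and 5.2 analyze a single execution of a scheme. They therefore cover randomized and data-dependent schemes. They do not assume that spans are intervals.

### 5.1 Memory

**Lemma 6.** In a scheme with memory $s$, a summary of level at most $\ell$ spans at most $B(s,\ell)$ buckets.

*Proof.* For every summary from which the given one derives, keep one of its uses leading toward the given one. This yields a tree of height at most $\ell$ whose leaves include the whole span. Each non-root node stays stored until its parent is completed.

We show by induction on $\ell$ that such a tree has at most $B(s,\ell)$ leaves if at most $s$ of its nodes are ever stored together. For $\ell=0$ this is clear.

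Order the subtrees of the root by when their first node is created. Once started, a subtree occupies at least one memory slot until the root is completed. So the $i$-th subtree uses at most $s-i+1$ slots. The number of leaves is at most $\sum_{i=1}^sB(i,\ell-1)=B(s,\ell)$. ∎

The answer in step $t$ thus has length at least $t/B(s,\ell)$. This gives $N\le sB(s,\ell)$ and, on averaging, $N\le2qB(s,\ell)$. Hence (M) holds.

### 5.2 Time

We use multigraphs on $\{1,\dots,N\}$ in which every edge $(i,j)$ has $i\le j$. Such a graph is an *$h$-hop graph* if every pair $i<j$ is joined by a directed path of at most $h$ edges.

For $a$ dividing $b$, the *band* $(a,b)$ is the set of edges that join different $a$-blocks within one $b$-block. The consecutive bands of a divisibility chain are disjoint. A *window* is a $b$-block contained in the vertex set. If $b\le N$, the windows cover at least $N/2$ vertices.

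In each argument below, certain vertices are declared *free*. An $a$-block is *marked* if it contains a free vertex. A window is *rich* if more than half of its $a$-blocks are marked. In any other window, at least half of the vertices are not free.

**Fact 2.** Suppose a window has $p$ marked blocks, and each two of them are joined by a path with at most $h$ band edges. Then some $h$-hop graph on $p$ vertices has no more edges than the window has band edges.

*Proof.* These paths stay inside the window. Map each vertex on them to the last marked block that starts at or before it. Edges outside the band become loops, which we delete. ∎

**Lemma 7** (cf. [8], [9])**.** Let $\ell\ge-1$ and $z\ge1$ be integers. Every $(\ell+1)$-hop graph on $N>A_\ell(16z)/2$ vertices has at least $zN$ edges.

*Proof.* For $\ell=-1$, no such graph exists. For $\ell=0$, all $N(N-1)/2\ge zN$ pairs are edges.

For $\ell\ge1$, put $a_i=A_\ell(i)/16$ and consider the $8z$ bands $(a_i,a_{i+1})$ with $3\le i\le8z+2$. All these block sizes are integers below $N$. Fix one such band $(a,b)$, so that $b/a=A_{\ell-2}(16a)$. Call a vertex free if no band edge touches it.

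A window that is not rich has at least $b/4$ band edges. Now consider a path between free vertices in different blocks of a rich window. Its first and last edges are distinct and lie outside the band. So it has at most $\ell-1$ band edges. By Fact 2 and induction with $z=a$, the window has at least $a\cdot b/(2a)=b/2$ band edges.

Each of the $8z$ bands therefore has at least $N/8$ edges. ∎

**The Graph of an Execution:** Place each summary at the step in which it arrives or is completed. Draw an edge from each input of a completed merge to its output. Call this an *entry edge* if the input is a base bucket. Also draw an *exit edge* from each summary in the answer of step $t$ to vertex $t$. An entry edge is *owned* by its tail, and an exit edge by its head.

There are at most $uN$ entry edges, at most $qN$ exit edges, and at most $cN$ edges in all. Fix one of the two types that has at most $vN$ edges, and call it *cheap*.

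For $i<t$, bucket $i$ contributes to answer $t$. This gives a path from $i$ to $t$ with at most $\ell+1$ edges, which we call the *route* from $i$ to $t$. A route ends with an exit edge. Unless it is a single edge, it begins with an entry edge.

**Lemma 8.** For every $\ell\ge1$, $\lambda_\ell(N)\le16(c+1)$. For odd $\ell\ge3$, also $\lambda_\ell(N)\le\lambda_\ell(c)+16v+9$.

*Proof.* The first claim is Lemma 7 with $z=c+1$.

For the second, consider a band $(a,b)$ with $b=aA_{\ell-1}(128ca)\le N$. Call a vertex free if it owns no cheap band edge. Two marked blocks of a window are joined by a route between free vertices. Either this route is a single edge, or its cheap end edge lies outside the band. So it has at most $\ell$ band edges.

Apply Fact 2, and Lemma 7 at level $\ell-1$ with $z=8ca$. A rich window then has at least $4cb$ edges. Hence rich windows cover at most $N/4$ vertices, and the other windows cover at least $N/4$. It follows that the band has at least $N/8$ cheap edges.

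Now let $z_0=128c$, $z_{i+1}=g_{\ell+1}(z_i)$ and $a_i=z_i/(128c)$. The bands $(a_i,a_{i+1})$ have the form just considered. By Fact 1,
$$a_i\le z_i\le A_\ell(\lambda_\ell(c)+7+2i).$$
So at least $(\lambda_\ell(N)-\lambda_\ell(c)-9)/2$ of these bands have $a_{i+1}\le N$. There can be at most $8v$ such bands. ∎

**Lemma 9.** For $\ell\in\{1,2\}$, $\lambda_\ell(N)=O(v\log(c/v))$.

*Proof.* Among $H$ disjoint bands, some band has at most $2vN/H$ cheap edges and at most $2cN/H$ edges in all. To see this, average the sum of the two counts after dividing them by $vN$ and $cN$.

*Level 1.* Let $M=2\lceil3c/v\rceil$, and suppose $N\ge M^{16v}$. Some band $(a,b)=(M^i,M^{i+1})$ with $0\le i<16v$ has at most $N/8$ cheap edges and at most $cN/(8v)$ edges. Call a vertex free if it owns no cheap band edge. Windows that are not rich cover at most $N/4$ vertices, so rich windows cover at least $N/4$.

Take two marked blocks of a window. Routes have at most two edges. If entry edges are cheap, every vertex of the later block receives an edge from the earlier block. If exit edges are cheap, every vertex of the earlier block sends an edge to the later block.

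A rich window thus has at least $a\binom{M/2+1}{2}\ge bM/8$ band edges. The band has at least $NM/32>cN/(8v)$ edges, a contradiction. Hence $\log N<16v\log M$.

*Level 2.* We first prove a claim.

> Let $a$ and $x$ divide $b/2$, with $64cax<b\le N$. If the band $(a,b)$ has at most $N/32$ cheap edges, then the band $(x,b)$ has more than $N/32$ edges of the other type.

Suppose not. Call a vertex free if it owns none of these at most $N/16$ edges. Windows with more than $b/4$ non-free vertices cover at most $N/4$ vertices. So at least $N/(4b)$ windows have at least $b/4$ free vertices in each half.

In such a window, consider the route from a free vertex in the left half to a free vertex in the right half. Its exit edge stays in the right half, so it also has an entry edge. The cheap one of these two edges stays in an $a$-block, and the other stays in an $x$-block. The one remaining edge must join these two blocks.

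The window has at least $(b/4a)(b/4x)$ such pairs of blocks. The graph therefore has at least $Nb/(64ax)>cN$ edges. This contradiction proves the claim.

Now let $M=\lceil c/v\rceil$, $a_0=128c$ and $a_{i+1}=a_i^{2M+1}$. Suppose $N\ge a_{64v}$. Some band $(a,a^{2M+1})$ among the first $64v$ in this chain has at most $N/32$ cheap edges and at most $cN/(32v)$ edges.

Apply the claim with $(x,b)=(a^{2j-1},a^{2j+1})$ for $j=1,\dots,M$. These are $M$ disjoint parts of the band, and each has more than $N/32$ edges. This is a contradiction. Hence
$$\log\log N<\log\log(128c)+64v\log(2M+1)=O(v\log(c/v)).\qquad∎$$

*Proof of Theorem 1(a).* Section 5.1 gives (M). Lemmas 8 and 9 give (T). ∎

### 5.3 Recomputations

The following argument is modeled on the classical paging adversary with $k+1$ pages [16].

**Theorem 4.** Let $k\ge2$, $0<\varepsilon\le1/4$ and $n\ge(2k/\varepsilon)^2$. Suppose a deterministic algorithm holds $(1+\varepsilon)$-approximate centers after every point. Then it changes them at $\Omega(k\log n/\varepsilon)$ different times on some stream of at most $n$ points in $\mathbb R^{k+1}$ with $\Delta=1$.

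*Proof.* The stream consists of copies of the $k+1$ standard basis vectors. For any $k$ centers, two of these vectors share a nearest center. If their multiplicities are $w$ and $w'$, they cost at least $2ww'/(w+w')$. The optimum is the minimum of this expression over all pairs.

A phase starts with all multiplicities equal to some $W\ge1/\varepsilon$. Put $W'=\lceil(1+4\varepsilon)W\rceil\le(1+5\varepsilon)W$. During the phase, we raise the multiplicities to $W'$ one at a time. As long as two vectors remain at $W$, the optimum is $W$. A pair containing a raised vector costs at least
$$\frac{2WW'}{W+W'}\ge\frac{1+4\varepsilon}{1+2\varepsilon}\,W>(1+\varepsilon)W.$$

While at least three vectors remain at $W$, take two vectors that share one of the algorithm's centers. By the inequality above, both have multiplicity $W$. Raise one of them. The optimum is still $W$, so the algorithm must change its centers. After $k-1$ such rounds, raise the last two vectors and begin the next phase.

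We start with $W=\lceil1/\varepsilon\rceil$, which uses at most $2k/\varepsilon\le\sqrt n$ points. Each phase multiplies the stream length by at most $1+5\varepsilon$. So $\Omega(\log n/\varepsilon)$ phases fit within $n$ points. ∎

Take LazyCC with an exact solver, the prefix itself as its coreset, and parameter $\varepsilon/5$. This is a deterministic $(1+\varepsilon)$-approximation. Theorems 3 and 4 therefore show that, for $\Delta\le n^{O(1)}$ and in the range of Theorem 4, the optimal deterministic number of recomputations is $\Theta(k\log n/\varepsilon)$.

## 6 Conclusion

Coreset caching has two independent limits: a binomial limit imposed by memory, and an inverse Ackermann limit imposed by time. One scheme meets both, with worst-case guarantees. Graded accuracy gives constant overhead in polylogarithmic memory, and a simple fallback rule gives the optimal deterministic number of recomputations.

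Two questions remain. We do not know whether randomization can reduce the number of recomputations on a stream fixed in advance. We have also not evaluated the algorithms experimentally, so their practical advantage over CC and RCC is untested.
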